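# A SHORT CONVERGENCE PROOF FOR FEEDFORWARD NEURAL NETWORKS WITH ONLINE BACKPROPAGATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Marakhimov and Khudaybergenov on online gradient training of networks with two hidden layers. The theorem asserts that the gradient of the error tends to zero (weak convergence) and, under a condition on the stationary set, that the weights converge (strong convergence). The main step is that the cube of the gradient norm has absolutely summable increments. This one inequality replaces the argument by contradiction on which the usual proofs rest, and it needs no additional smoothness. Fixed and special stochastic orders of training are treated together.

**Keywords:** neural networks, backpropagation, online gradient method, weak convergence, strong convergence.

**Mathematics Subject Classification (2020):** 68T07, 90C26, 65K05.

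## Introduction

Backpropagation [1], [2] is the standard method for training feedforward neural networks. Its online version, the online gradient method (OGM), corrects the weights after each training pattern. We consider training in cycles, each of which uses every pattern once. The order may be fixed (OGM-F) or drawn anew in each cycle (special stochastic order, OGM-SS).

Weak convergence for finite sums of smooth functions goes back to Mangasarian and Solodov [3] and Bertsekas and Tsitsiklis [4], among others. Wu, Wang, Cheng and Li [5] proved weak and strong convergence for networks with one hidden layer. Marakhimov and Khudaybergenov [6] extended this to two hidden layers, using seven lemmas and estimates made layer by layer. Li, Milzarek and Qiu [7, Proposition 3.3] obtained weak convergence for a wider range of learning rates.

The shortest earlier proofs of weak convergence known to us have two stages. Let $\eta_m$ be the learning rate and $a_m$ the gradient norm at the start of cycle $m$. First, a descent inequality gives $\sum\eta_ma_m^2<\infty$, and so $\liminf a_m=0$. Second, one supposes that $\limsup a_m>0$, chooses two thresholds, and constructs infinitely many disjoint passages of $a_m$ between them. A lower bound for the sum of the rates over each passage then gives a contradiction. The second stage is written out in [4], [7]. Elsewhere it is packaged as a separate result on sequences: see [8, Proposition 2], its use in [9], Orabona's simplification [10] of [4], the general theorem in [11], and [6, Lemma 2], which is quoted from [5]. It remains in use in recent work [12, Appendix C.5].

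Bottou [13] avoids this stage by applying Taylor's formula to the squared gradient norm; see also [14, Corollary 4.12]. That requires a twice differentiable error function with further regularity, which the assumptions of [6] do not provide.

The aim of this paper is to remove the second stage under the assumptions of [6]. We replace it with the inequality

$$|a_{m+1}^3-a_m^3|\le C(\eta_ma_m^2+\eta_m^2),$$

whose right side is summable by the first stage. The use of the cube is borrowed from control theory. It is a discrete form of Tao's argument [15] that a square integrable function with bounded derivative tends to zero; see also [16]. We have not seen it used for gradient methods.

The other ingredients are known, and we prove them in full. The descent inequality is standard [3], [4]. The proof of strong convergence shortens that of [5], [6]. Its idea is the one behind Ostrowski's theorem on the accumulation points of a sequence with vanishing steps [17].

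Section 1 describes the network and Section 2 the training methods. Section 3 states the theorem, Section 4 proves it, and Section 5 concludes.

## 1 Problem statement

The network has $s$ inputs, hidden layers of $p$ and $n$ neurons, and one output. Its weights $V\in\mathbb R^{p\times s}$, $B\in\mathbb R^{n\times p}$ and $d\in\mathbb R^n$ form a vector

$$w=(d,B,V)\in\mathbb R^N,\qquad N=p(s+n)+n.$$

Let $g,h,f:\mathbb R\to\mathbb R$ be the activation functions, and let $G$ and $H$ apply $g$ and $h$ to each coordinate of a vector. For training patterns $(x^j,O^j)\in\mathbb R^s\times\mathbb R$, $j=1,\dots,J$, the error function is

$$E(w)=\sum_{j=1}^JE_j(w),\qquad E_j(w)=\frac12\Big(O^j-f\big(d\cdot H(B\,G(Vx^j))\big)\Big)^2. \tag{1}$$

We write $\nabla E$ for the gradient, denoted $E_w$ in [6], and $\|\cdot\|$ for the Euclidean norm.

## 2 Approaches to online training

In cycle $m=0,1,\dots$ the patterns are presented in the order of a permutation $\pi_m$ of $\{1,\dots,J\}$. From an initial vector $w^0$, the weights are updated by

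$$w^{mJ+j}=w^{mJ+j-1}-\eta_m\nabla E_{\pi_m(j)}\big(w^{mJ+j-1}\big),\qquad j=1,\dots,J. \tag{2}$$

In OGM-F every $\pi_m$ is the identity, and in OGM-SS the $\pi_m$ are random. We allow any sequence of permutations, so the results hold for OGM-F and for every realization of OGM-SS.

In [6] this gradient step is expanded separately for $d$, $B$ and $V$, with some slips in the indices. We do not need the expanded formulas.

## 3 Main results

For a set $\Omega\subset\mathbb R^N$, let $\Omega_0=\{w\in\Omega:\nabla E(w)=0\}$, and let $\Omega_{0,i}$ be the projection of $\Omega_0$ onto the $i$-th coordinate axis. The assumptions are as follows.

**(A1)** The derivatives $f'$, $g'$, $h'$ exist and are Lipschitz on every bounded interval.

**(A2)** $\eta_m>0$, $\ \sum_m\eta_m=\infty$ and $\sum_m\eta_m^2<\infty$.

**(A3)** The sequence $\{w^k\}$ lies, together with its accumulation points, in a bounded set $\Omega$.

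**(A4)** None of the sets $\Omega_{0,1},\dots,\Omega_{0,N}$ has an interior point.

**Theorem 1** ([6, Theorem 1]). *Let $\{w^k\}$ be generated by (2), with any $w^0$ and any permutations $\pi_m$. If (A1)–(A3) hold, then*

$$\lim_{k\to\infty}\|\nabla E(w^k)\|=0. \tag{3}$$

*If (A4) also holds, then there is $w^*\in\Omega_0$ such that*

$$\lim_{k\to\infty}w^k=w^*. \tag{4}$$

Our wording differs from the printed assumptions of [6] in two places, and both corrections are necessary. To see this, take $s=p=n=J=1$, $g=h\equiv1$, $f(t)=t$, $O^1=0$ and $w^0=(1,0,0)$. Then $E=d^2/2$ and $d^{m+1}=(1-\eta_m)d^m$, while the other two weights stay at zero.

**Remark 1.** In [6], (A2) is misprinted with $\sum\eta_m^2=\infty$. The introduction and the proof there use $\sum\eta_m^2<\infty$. The misprinted condition allows $\eta_m=2$, for which $d^m=(-1)^m$ and (3) fails.

**Remark 2.** In [6], $\Omega$ is a bounded open set containing the sequence, and the proof tacitly assumes that it contains the accumulation points. For (3) this makes no difference, since $\Omega$ can be enlarged. For (4) the assumption is needed. If $\eta_m=1/(m+2)$, then $d^m=1/(m+1)$, and $\Omega=(0,2)\times(-1,1)^2$ contains the sequence although $\Omega_0$ is empty. No valid case is lost, because (4) itself implies that $\Omega$ contains the accumulation points. We allow $\Omega$ to be open, closed or neither.

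**Remark 3.** The further condition (A3′) listed in [6] is not a hypothesis of the theorem, and we do not consider it.

## 4 Proofs

### 4.1 Convergence analysis for one training cycle

**Lemma 1.** *Under (A1), each $\nabla E_j$ is bounded and Lipschitz on every bounded set.*

*Proof.* Consider the functions that are Lipschitz on every bounded set. They are bounded on bounded sets, so their class is closed under sums, products and compositions. It contains the constants, the coordinates of $w$ and, by (A1), the functions $f,g,h,f',g',h'$. By the chain rule, each partial derivative of $E_j$ is built from these by finitely many such operations. □

By (A3), all the $w^k$ lie in a closed ball $K$. Choose $M,L>0$ so that on $K$ each $\nabla E_j$ is bounded by $M/J$ and has Lipschitz constant $L/J$. Then $\nabla E$ is bounded by $M$ and has Lipschitz constant $L$ on $K$. Put

$$u_m=w^{mJ},\qquad \Delta_m=u_{m+1}-u_m,\qquad a_m=\|\nabla E(u_m)\|\le M.$$

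Each step of cycle $m$ has length at most $M\eta_m/J$, so

$$\|w^{mJ+j}-u_m\|\le M\eta_m\quad(0\le j\le J),\qquad\text{in particular}\quad\|\Delta_m\|\le M\eta_m. \tag{5}$$

**Lemma 2.** *Under (A1)–(A3), for every $m$,*

$$E(u_{m+1})\le E(u_m)-\eta_ma_m^2+2LM^2\eta_m^2. \tag{6}$$

*Proof.* Since $\pi_m$ is a permutation, $\nabla E(u_m)=\sum_j\nabla E_{\pi_m(j)}(u_m)$. Summing (2) over the cycle and using (5), we get

$$\|\Delta_m+\eta_m\nabla E(u_m)\|\le\eta_m\sum_{j=1}^J\big\|\nabla E_{\pi_m(j)}(u_m)-\nabla E_{\pi_m(j)}(w^{mJ+j-1})\big\|\le LM\eta_m^2. \tag{7}$$

By the mean value theorem, $E(u_{m+1})-E(u_m)=\nabla E(z)\cdot\Delta_m$ for some $z$ in the segment $[u_m,u_{m+1}]\subset K$. The Lipschitz bound and (7) give

$$\begin{aligned}E(u_{m+1})-E(u_m)&\le\nabla E(u_m)\cdot\Delta_m+L\|\Delta_m\|^2\\&\le-\eta_ma_m^2+LM\eta_m^2a_m+L\|\Delta_m\|^2.\end{aligned} \tag{8}$$

Now use $a_m\le M$ and $\|\Delta_m\|\le M\eta_m$. □

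### 4.2 Proof of Theorem 1

*Proof of (3).* Summing (6) and using $E\ge0$ and (A2), we obtain

$$\sum_{m=0}^\infty\eta_ma_m^2<\infty. \tag{9}$$

By (5), $|a_{m+1}-a_m|\le L\|\Delta_m\|\le LM\eta_m$. The identity $b^3-a^3=3a^2(b-a)+(2a+b)(b-a)^2$ therefore gives

$$|a_{m+1}^3-a_m^3|\le3LM\,\eta_ma_m^2+3L^2M^3\,\eta_m^2. \tag{10}$$

The right side is summable, so $a_m^3$ converges, and hence so does $a_m$. The limit is zero, by (9) and $\sum\eta_m=\infty$. Finally, for $0\le j<J$, (5) gives

$$\|\nabla E(w^{mJ+j})\|\le a_m+LM\eta_m\to0.\qquad\square$$

*Proof of (4).* By (3), (A3) and the continuity of $\nabla E$, every accumulation point of $\{w^k\}$ lies in $\Omega_0$. Also $\|w^{k+1}-w^k\|\to0$, since $\eta_m\to0$.

Fix a coordinate $i$, and let $c$ be any number with $\liminf_kw_i^k<c<\limsup_kw_i^k$. Then $w_i^k\le c<w_i^{k+1}$ for infinitely many $k$, and $w_i^k\to c$ along these $k$. The corresponding vectors $w^k$ are bounded, so they have an accumulation point, whose $i$-th coordinate is $c$. Thus $c\in\Omega_{0,i}$.

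The open interval $(\liminf_kw_i^k,\ \limsup_kw_i^k)$ is therefore contained in $\Omega_{0,i}$, and by (A4) it is empty. Hence every coordinate converges, and the limit $w^*$ of $w^k$ lies in $\Omega_0$. □

This completes the proof for both OGM-F and OGM-SS.

### 4.3 Convergence analysis for more slowly decreasing rates

This subsection is not needed for Theorem 1. It shows that the same argument covers the wider range of rates in [7].

**Proposition 1.** *Theorem 1 remains true if $\sum\eta_m^2<\infty$ in (A2) is weakened to $\sum\eta_m^3<\infty$.*

*Proof.* Estimates (5), (7) and (8) use no summability. By (5) and (7), $\|\Delta_m\|^2\le M\eta_m(\eta_ma_m+LM\eta_m^2)$. Insert this into (8) and use $2LM\eta_ma_m\le\frac12a_m^2+2L^2M^2\eta_m^2$:

$$E(u_{m+1})-E(u_m)\le-\eta_ma_m^2+2LM\eta_m^2a_m+L^2M^2\eta_m^3\le-\tfrac12\eta_ma_m^2+3L^2M^2\eta_m^3.$$

So (9) still holds. In place of (10), the mean value theorem gives the summable bound

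$$|a_{m+1}^3-a_m^3|\le3LM\eta_m(a_m+LM\eta_m)^2\le6LM\big(\eta_ma_m^2+L^2M^2\eta_m^3\big).$$

The rest of Section 4.2 uses only $\eta_m\to0$ and $\sum\eta_m=\infty$. □

## 5 Conclusion

Weak convergence of online backpropagation follows by summing two inequalities: (6) for the error and (10) for the cube of the gradient norm. It needs no thresholds, subsequences, auxiliary lemma on sequences or second derivatives. Strong convergence then follows from the Bolzano–Weierstrass theorem. The network enters only through Lemma 1 and the bound $E\ge0$, so the same proof applies to any number of hidden layers.
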